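# THE VOLUME OF THE CLASS OF ADMISSIBLE ESTIMATES OF A BINOMIAL PROBABILITY, AND ITS TYPICAL MEMBER

Claude

*Autonomous unpublished manuscript*

**1. Summary.** An estimate of θ from a binomial $(N,\theta)$ observation $X$ is a point $t=(t(0),\dots,t(N))$ of a unit cube. Under squared error loss the admissible estimates form, up to a null set, the image of the moment space $M_{N+1}$ under the Bayes map. Sections 2 and 3 provide coordinates for this set. In Section 4 its volume is shown to be

$$\exp\{-2\pi(N/3)^{3/2}+O(N\log N)\}.$$

In Section 5 it is shown that all but a vanishing fraction of this volume lies within uniform distance $O(N^{-1/12}\log N)$ of one estimate, *the logistic distribution function with mean $N/2$ and variance $N$*. Such estimates are inconsistent at every θ in $(0,1)$, and their maximum risk tends to $1/4$. The volume formula and the logistic limit are also proved, with other constants, when volume is replaced by a power of any fixed beta distribution. Section 6 shows that the admissible estimates within $\delta_N$ of $X/N$, where $\delta_N\to0$ and $N\delta_N\to\infty$, have volume $\exp\{-(\log 2-\frac12+o(1))N^2\}$. Section 7 contains examples and a conjecture.

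**2. Introduction.** Let $\tau_N=[0,1]^{N+1}$, and let $\mathcal A_N$ be the set of $t$ in $\tau_N$ which are admissible for the risk $E_\theta(t(X)-\theta)^2$. Let $M_n$ be the space of the first $n$ moments of distributions on $[0,1]$.

Skibinsky [12] treated the Bayes estimate as a map from $M_{N+1}$ to $\tau_N$. He located among its values the estimates which are minimax when $N$ moments are known, and studied them by means of what are now called canonical moments. The conjecture of Robbins recorded there was proved by Joshi [6]; see [10] for recent work on the underlying identification problem. Johnson [5] characterized $\mathcal A_N$, and Skibinsky and Rukhin [13] obtained a criterion for admissibility by inverting the Bayes map.

Much is known about the *domain* of this map. Karlin and Shapley [7] found its volume. Chang, Kemperman and Studden [2] showed that its typical point has nearly the initial moments of the arcsine law. Large deviations were obtained in [4], and other laws with independent canonical moments were treated in [3].

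We determine the volume and the typical point of the *range*. These show how much admissibility by itself demands of an estimate, and what kind of estimate it favors. The only earlier general bound known to us is $\operatorname{vol}\mathcal A_N\le 1/(N+1)!$, which expresses the monotonicity of Bayes estimates. The results on random moments do not apply, because the Jacobian of the Bayes map couples the canonical moments.

Our method is to compare the support points of a prior with a system of repelling particles. The fourth power Vandermonde determinant which starts the comparison occurs in [7]. Estimating such integrals by their minimum energy is familiar from random matrix theory [1]. Expanding the energy about its minimum, and replacing the particles in a well chosen window, are ideas from the theory of logarithmic gases [9], [11]. All the estimates of this kind that we need are proved below.

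Put $n=N+1$. For $t$ in the open cube define

$$\ell_k=\log\frac{t(k-1)}{1-t(k-1)},\qquad k=1,\dots,n.$$

Let $\mathcal C_n$ be the closed convex cone of vectors $u_k=\int\theta^k(1-\theta)^{n-k}\,dP$, $0\le k\le n$, where $P$ is a finite measure on $[0,1]$. We recall two known facts.

REMARK 1. An estimate $t$ in the open cube is admissible if and only if $\ell_k=\log(u_k/u_{k-1})$, $1\le k\le n$, for some positive vector $u$ in $\mathcal C_n$.

Indeed, the parameter space is compact, so an admissible $t$ is Bayes for some prior $P$ [14]. This means that $t(k-1)(u_{k-1}+u_k)=u_k$, or $u_k=e^{\ell_k}u_{k-1}$, for every $k$. Since $u\ne0$, all $u_k$ are positive. Conversely, these equations with $u$ positive make $t$ the unique Bayes estimate.

REMARK 2. Let $r=\lfloor (n+1)/2\rfloor$. The interior points of $\mathcal C_n$ are exactly the vectors

$$u_k=\sum_{i=1}^r e^{a_i+ks_i}+e^{a_*}\,1\{n\text{ even},\ k=n\},\qquad s_1<\dots<s_r, \tag{1}$$

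and this representation is unique. This is the theorem on principal representations ([7]; [8], Chapter II). The *nodes* $s_i$ are the log odds of the interior support points. For even $n$ there is also a mass $e^{a_*}$ at $\theta=1$.

Fix $\alpha,\beta>0$. Let $Q_N$ be the law on $\tau_N$ under which the coordinates are independent beta $(\alpha,\beta)$ variables, so that volume is the case $\alpha=\beta=1$. A *random admissible estimate* is one with law $Q_N(\,\cdot\mid\mathcal A_N)$. Write

$$\mu=\frac{\beta}{\alpha+\beta},\qquad v=\frac{2\alpha\beta}{\alpha+\beta},\qquad V(x)=\max(-\alpha x,\beta x).$$

Under $Q_N$ each $\ell_k$ has density $e^{-W}/B(\alpha,\beta)$, where

$$W(x)=(\alpha+\beta)\log(1+e^x)-\alpha x=V(x)+(\alpha+\beta)\log(1+e^{-|x|}).$$

In Sections 3 to 5, $n$ is large. The constants $C$, and those implied by $O$, depend only on α and β.

**3. The Bayes map in terms of nodes and weights.** Only the ratios of the $u_k$ matter, so we set $a_1=0$. The remaining $n$ parameters in (1) form a vector ω, which ranges over an open set $\Omega\subset\mathbb R^n$. Apart from a null set of estimates, ω parametrizes $\mathcal A_N$. Put

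$$\lambda_i(k)=a_i+ks_i,\qquad y_k=\log u_k.$$

By the Schwarz inequality, $\ell_k=y_k-y_{k-1}$ is nondecreasing in $k$.

We assign the indices $2i-2$ and $2i-1$ to the $i$th node. Thus let $i(k)=\lfloor k/2\rfloor+1$ and

$$d_k=y_k-\lambda_{i(k)}(k),\qquad 0\le k\le 2r-1.$$

For even $n$ let $d_n=y_n-a_*$. Every $d_k$ is non-negative. Finally, define

$$g(x)=-\log(1-e^{-|x|}),\qquad G=4\sum_{i<j}g(s_j-s_i),\qquad D=\sum_{k=0}^n d_k,$$

$$U(\omega)=G+D+\sum_{k=1}^nW(\ell_k).$$

LEMMA 1. *We have $Q_N(\mathcal A_N)=B(\alpha,\beta)^{-n}\int_\Omega e^{-U}d\omega$, and the parameter of a random admissible estimate has density proportional to $e^{-U}$. For $T\ge1$, the set $\{U\le T\}$ lies in a cube of side $CnT$.*

PROOF. Leave $a_1$ free for the moment, and put $z_i=e^{s_i}$. The Jacobian of $(u_0,\dots,u_{2r-1})$ with respect to the $a_i$ and $s_i$ is a confluent Vandermonde determinant. Its absolute value is

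$$\prod_i e^{2a_i}z_i\prod_{i<j}(z_j-z_i)^4=e^{-G}\prod_i e^{2a_i}z_i^{4i-3}=e^{-G}\prod_{k=0}^{2r-1}e^{\lambda_{i(k)}(k)}.$$

For even $n$, including $u_n$ and $a_*$ multiplies this by $e^{a_*}$. The Jacobian of $(y_0,\dots,y_n)$ is therefore $e^{-G-D}$. Adding a constant to all the $a$'s adds it to $y_0$ and leaves $\ell$ unchanged. Hence $e^{-G-D}$ is also the Jacobian of $\omega\mapsto\ell$, and the first sentence follows.

All terms of $U$ are non-negative. If $U\le T$, then $y_0=d_0\in[0,T]$ and $\sum|\ell_k|\le CT$, so $|y_k|\le CT$ for all $k$. Thus $\lambda_i(2i-2)$, $\lambda_i(2i-1)$ and $a_*$ are $O(T)$. It follows that $s_i=O(T)$ and $a_i=O(nT)$. Q.E.D.

The term $D$ ties the log odds of the estimate to the nodes. To express this, let

$$\sigma=2\sum_{i=1}^r\delta_{s_i},\qquad S(x)=\sigma(-\infty,x],\qquad K(x)=\#\{k:\ell_k\le x\},$$

and let $i_0=\lceil\max(\alpha,\beta)\rceil$.

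LEMMA 2. (a) *For integers $0\le p<q\le r$,*

$$\sum_{k=2p+1}^{2q-1}V(\ell_k)\ \ge\ 2\sum_{i=p+i_0+1}^{q-i_0}V(s_i)-\frac12\sum_{k=2p}^{2q-1}d_k.$$

(b) *Let $\eta>0$ and let $L$ be a positive integer. If the $d_k$ with $S(x-\eta)-L\le k<S(x+\eta)+L$ have sum at most $\eta L^2$, then*

$$S(x-\eta)-2L\le K(x)\le S(x+\eta)+2L.$$

PROOF. The convex sequence $y$ lies above the line $\lambda_{i(k)}$ and exceeds it by $d_k$ at $k$. Hence

$$\begin{aligned}\ell_{k+L}&\ge (y_{k+L}-y_k)/L\ge s_{i(k)}-d_k/L, && k+L\le n,\\ \ell_{k-L+1}&\le (y_k-y_{k-L})/L\le s_{i(k)}+d_k/L, && L\le k\le 2r-1.\end{aligned}\tag{2}$$

For (a), take $L=2i_0$ and $2p+L\le k\le 2q-1-L$. Put $k'=k+L$ if $s_{i(k)}\ge0$, and $k'=k-L+1$ otherwise. The map $k\mapsto k'$ is one to one, with values in $[2p+1,2q-1]$. By (2), $V(\ell_{k'})\ge V(s_{i(k)})-d_k/2$. Summation gives (a).

For (b), note that $s_{i(k)}\le x$ exactly when $k<S(x)$. In proving the lower bound we may suppose that $S(x-\eta)\ge 2L$. One of the $L$ indices just below $S(x-\eta)$ has $d_k\le\eta L$, and (2) then gives $\ell_{k-L+1}\le x$. In proving the upper bound we may suppose that $S(x+\eta)+2L\le n$. One of the $L$ indices beginning with $S(x+\eta)$ has $d_k\le \eta L$, and then $\ell_{k+L}>x$. Q.E.D.

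**4. The volume of the class of admissible estimates.** For $h>0$ we have $g''(h)=e^h/(e^h-1)^2$. As in Pólya's criterion for characteristic functions, $g$ is a mixture of triangles:

$$g(x)=\int_0^\infty(h-|x|)_+\,g''(h)\,dh,\qquad \gamma:=\int_{-\infty}^{\infty} g(x)\,dx=\frac{\pi^2}{3}.$$

Let $g_n$ be the same mixture taken over $h\ge1/n$ only. Then $g_n\le g$, with equality for $|x|\ge1/n$. Also $g_n(0)=O(\log n)$ and $\int g_n=\gamma+O(1/n)$.

On the set of intervals $I=(x,x+h]$ with $h\ge1/n$, put the measure $dI=g''(h)\,dx\,dh$. The energy of a finite signed measure ν is

$$\mathcal E(\nu)=\frac12\int\nu(I)^2\,dI=\frac12\iint g_n(x-x')\,d\nu(x)\,d\nu(x').$$

In particular,

$$\mathcal E(\sigma)=4\sum_{i<j}g_n(s_j-s_i)+2rg_n(0).\tag{3}$$

Let $A=(\gamma vn)^{1/2}$, and let $\sigma_0$ have the triangular density $(A-V)_+/\gamma$. Its total mass is $n$, and $\sigma_0(-\infty,0]=\mu n$. Its largest density, attained at 0, is

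$$b=A/\gamma=(3vn)^{1/2}/\pi.$$

This density has Lipschitz constant $O(1)$. Hence, uniformly on the line,

$$g_n*\sigma_0=(A-V)_++O(1).\tag{4}$$

Integration gives $\mathcal E(\sigma_0)=nA/3+O(n)$. For a positive measure ρ of compact support and mass $n+O(1)$, expanding the square now gives

$$\mathcal E(\rho)+\int V\,d\rho=\tfrac23nA+\mathcal E(\rho-\sigma_0)+\int(V-A)_+\,d\rho+O(n).\tag{5}$$

Suppose that ρ has integer mass $m$ and a positive density on an interval. Its *rounding* $\rho'$ puts mass 2 at each point of the closed interval where the distribution function of ρ takes one of the values $1,3,5,\dots$. Then $|(\rho'-\rho)(I)|\le2$, so that $(\rho'-\rho)(I)^2\le2(\rho'+\rho)(I)$. Therefore

$$\mathcal E(\rho'-\rho)\le(2m+1)g_n(0).\tag{6}$$

LEMMA 3. (a) *There is a point $\omega^\circ$, with nodes at least $1/n$ apart, such that $U(\omega^\circ)\le\frac23nA+Cn\log n$.*

(b) *For every ω in Ω,*

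$$U(\omega)\ge\tfrac23nA+\tfrac12\big[\mathcal E(\sigma-\sigma_0)+D+A\,\sigma\{V>2A\}\big]-Cn\log n.$$

PROOF. (a) Let σ be the rounding of $\sigma_0$. It has $r$ nodes, at least $2/b$ apart. Choose the $a_i$ so that the lines $\lambda_i$ and $\lambda_{i+1}$ cross at $2i$. Then $\Lambda=\max_i\lambda_i$ equals $\lambda_i$ on $[2i-2,2i]$. If $n$ is even, put $a_*=\Lambda(n)$.

We have $0\le y_k-\Lambda(k)\le\log n$. Consequently $d_k\le\log n$ and $\ell_k=s_{\lceil k/2\rceil}+O(\log n)$. By (3), $U\le\mathcal E(\sigma)+\int V\,d\sigma+Cn\log n$. Now apply (5) and (6).

(b) Obtain ρ from σ by deleting the first $i_0$ and the last $i_0$ nodes. By (3), and by Lemma 2(a) with $p=0$ and $q=r$,

$$U\ge\mathcal E(\rho)+\int V\,d\rho+\tfrac12D-Cn\log n.$$

Apply (5), and use the inequalities

$$\mathcal E(\sigma-\sigma_0)\le2\mathcal E(\rho-\sigma_0)+C\log n,\qquad \int(V-A)_+\,d\rho\ge A\,\sigma\{V>2A\}-CA.$$

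Q.E.D.

REMARK 3. Suppose that each coordinate of ω is changed by at most $n^{-3}$, and that every node which moves was at least $1/n$ from all other nodes. Then $U$ changes by $O(1)$. For $|g'|\le 2n$ at the distances concerned, and each $\lambda_i(k)$ and $y_k$ changes by $O(n^{-2})$.

THEOREM 1. *For fixed $\alpha,\beta>0$,*

$$\log Q_N(\mathcal A_N)=-2\pi v^{1/2}(N/3)^{3/2}+O(N\log N).$$

*In particular, $\log\operatorname{vol}\mathcal A_N=-2\pi(N/3)^{3/2}+O(N\log N)$.*

PROOF. By Remark 3, $\int e^{-U}\ge n^{-3n}e^{-U(\omega^\circ)-C}$. By Lemma 1,

$$\int_{U>n^2}e^{-U}\le\sum_{T= n^2}^\infty\big(Cn(T+1)\big)^ne^{-T}\le e^{-n^2/2}.\tag{7}$$

The integral over $\{U\le n^2\}$ is at most $(Cn^3)^ne^{-\inf U}$. Thus Lemma 3 gives

$$\log\int e^{-U}=-\tfrac23nA+O(n\log n),$$

and $\frac23nA=2\pi v^{1/2}(n/3)^{3/2}$. Q.E.D.

The same argument can be applied to a few coordinates at a time. For $1\le p<q<r$, call $\omega'\in\Omega$ a *$(p,q)$-modification* of ω if it arises by changing $s_i$ and $a_i$ for $p<i\le q$, and by adding one common constant to all $a_i$ with $i>q$ and to $a_*$. Call the modification *separated* if $s'_{i+1}-s'_i\ge1/n$ for $p\le i\le q$.

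LEMMA 4. *With probability $1-O(1/n)$, a random admissible estimate satisfies*

$$\mathcal E(\sigma-\sigma_0)+D+A\,\sigma\{V>2A\}\le Cn\log n,\tag{8}$$

*and also, for all $p,q$ and all separated $(p,q)$-modifications $\omega'$,*

$$U(\omega)\le U(\omega')+C(q-p)\log n.\tag{9}$$

PROOF. By (7) and Theorem 1, the event $U>n^2$ has probability at most $e^{-n^2/3}$.

For fixed $p$ and $q$, the classes of mutual modifications are parallel affine slices of Ω, of dimension $m=2(q-p)+1\ge3$. As coordinates on a slice use $a_{q+1}$ and the $s_i,a_i$ with $p<i\le q$. Let $Z$ be the integral of $e^{-U}$ over the slice. By Lemma 1, the conditional probability, given the slice, that

$$-\log Z+4m\log n<U\le n^2$$

is at most $(Cn^3)^mn^{-4m}=O(n^{-3})$. By Remark 3, $-\log Z\le U(\omega')+3m\log n+C$ for every separated $\omega'$ in the slice. Summing the probabilities over $p$ and $q$ proves (9).

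With Ω itself as the slice, the same argument gives $U(\omega)\le U(\omega^\circ)+Cn\log n$. Lemma 3 then yields (8). Q.E.D.

The next lemma converts energy bounds into counts.

LEMMA 5. *Let $\nu=\sigma-\sigma_1$, where $\sigma_1$ has a density of absolute value at most $2b$. If $1/n\le\eta\le1$ and $x_1<x_2$, then*

$$|\nu(x_1,x_2]|\le Cb\eta+C\Big[\frac{x_2-x_1+1}{\eta}\int_{I\subset[x_1-2,\,x_2+2]}\nu(I)^2\,dI\Big]^{1/2}.$$

PROOF. We have $\int_\eta^{2\eta}g''\ge1/(C\eta)$. Hence for some $h\in[\eta,2\eta]$, the quantity $\int_{x_1-2}^{x_2}\nu(x,x+h]^2dx$ is at most $C\eta$ times the integral in the statement.

Let $f$ be a distribution function of ν, and let $\bar f(x)$ be its average over $[x,x+h]$. Almost everywhere, $\bar f'(x)=\nu(x,x+h]/h$. By the Schwarz inequality, the oscillation of $\bar f$ on $[x_1-2,x_2]$ is bounded by the second term in the statement. Since $f(x)+2bx$ is nondecreasing,

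$$\bar f(x-h)-2bh\le f(x)\le\bar f(x)+2bh.$$

Apply this at $x_1$ and $x_2$. Q.E.D.

With $\eta=1$, the lemma and (8) give, for every bounded interval $I$,

$$|(\sigma-\sigma_0)(I)|\le C\big[(|I|+1)\,n\log n\big]^{1/2}.\tag{10}$$

THEOREM 2. *For fixed $\alpha,\beta>0$, with probability $1-O(1/n)$ the log odds of a random admissible estimate satisfy*

$$\sup_x\big|K(x)-\sigma_0(-\infty,x]\big|\le Cn^{3/4}(\log n)^{1/2}.$$

PROOF. The interval $\{V\le2A\}$ has length $O(n^{1/2})$. It carries $\sigma_0$ and, by (8), all but $O(n^{1/2}\log n)$ of the mass of σ. Thus (10) gives the assertion with $S$ in place of $K$. Apply Lemma 2(b) with $\eta=1$ and $L=\lceil n^{3/4}\rceil$. Q.E.D.

For $\alpha=\beta=1$ and fixed $0<x\le\frac12$, it follows that the log odds of $t(\lfloor xN\rfloor)$, divided by $N^{1/2}$, tend in probability to $-\pi 3^{-1/2}(1-(2x)^{1/2})$. Most values of the estimate are therefore extremely close to 0 or to 1.

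**5. The typical admissible estimate.** The estimate passes from near 0 to near 1 within about $N^{1/2}$ values of $X$, a scale which Theorem 2 does not resolve. Let $F(x)=1/(1+e^{-x})$.

THEOREM 3. *For fixed $\alpha,\beta>0$, with probability tending to one a random admissible estimate satisfies*

$$\max_{0\le j\le N}\Big|\,t(j)-F\Big(\frac{\pi(j-\mu N)}{(3vN)^{1/2}}\Big)\Big|\le CN^{-1/12}\log N.$$

*The approximating function is the logistic distribution function with mean $\mu N$ and variance $vN$.*

PROOF. Put $R=n^{1/4}$, $\epsilon=n^{3/4}\log^2n$ and $\nu=\sigma-\sigma_0$. In steps (i) to (iv), ω is any point satisfying (8) and (9). We replace its nodes in a window around 0 by regularly spaced ones, and deduce from (9) that they were nearly regular already.

(i) *Choice of the window.* Define

$$\Gamma(z)=\int_{I\ni z}\big[\nu(I\cap(-\infty,z])^2+\nu(I\cap(z,\infty))^2\big]\,dI.$$

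The intervals containing $z$ whose part on a given side of $z$ has length in $dh$ have measure $|g'(\max(h,1/n))|\,dh$. This is at most $g''(h)\,dh$ when $h\ge1/n$, and at most $n\,dh$ otherwise. For $h<1/n$ we also have $\int\nu(z,z+h]^2dz\le h(2n+1)^2=O(n)$. Hence

$$\int\Gamma(z)\,dz\le4\mathcal E(\nu)+Cn\le Cn\log n.$$

On $[-2R,2R]$ the density of $\sigma_0$ is $b+O(R)$, and $S(z)=\mu n+o(n)$ by the proof of Theorem 2. By (10), a subinterval free of nodes has length $O(\log n)$. Therefore

$$\int_{-2R}^{2R}\big(d_{S(z)-1}+d_{S(z)}\big)\,dz\le CD\log n\le Cn\log^2n.$$

We can thus choose $z_-\in[-2R,-R]$ and $z_+\in[R,2R]$ such that, with $2p=S(z_-)$ and $2q=S(z_+)$,

$$\Gamma(z_-)+\Gamma(z_+)+d_{2p-1}+d_{2q}\le C\epsilon.\tag{11}$$

Let $J=(z_-,z_+]$. We have $1\le p<q<r$, and $q-p=O(n^{3/4})$ by (10).

(ii) *New nodes.* Put $\kappa=\nu(J)/|J|$, and let $\sigma_1=\sigma_0+\kappa\,dx$ on the whole line. By (10), $\kappa^2\le Cn^{3/4}\log n$. Thus $\sigma_1$ has density $(1+o(1))b$ on $J$, and $\sigma_1(J)=2(q-p)$.

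Let $\sigma'$ agree with σ off $J$, and let it be the rounding of $\sigma_1|_J$ on $J$. Its nodes $s_i'$ satisfy

$$s'_{i+1}-s'_i\ge\delta:=1/(2b),\qquad p\le i\le q.$$

Write $\int^J$ for integration over the intervals which meet $J$. Split such an interval into its part in $J$ and its parts on either side. By (6), (11) and the bound on κ,

$$\int^J(\sigma'-\sigma_1)(I)^2\,dI\le C\big[(q-p)\log n+\Gamma(z_-)+\Gamma(z_+)+\kappa^2\big]\le C\epsilon.$$

Let $G'$ be the value of $G$ at the new nodes. Pairs of nodes outside $J$ cancel in $G-G'$. For all other pairs, $g\ge g_n$ at the old distances and $g=g_n$ at the new ones. Hence, by (3),

$$\begin{aligned}G-G'&\ge\mathcal E(\sigma)-\mathcal E(\sigma')\\&=\frac12\int^J\big[(\sigma-\sigma_1)(I)^2-(\sigma'-\sigma_1)(I)^2\big]\,dI+\int g_n*\sigma_1\,d(\sigma-\sigma').\end{aligned}$$

By (4), the function $g_n*\sigma_1+V$ is constant on $J$ up to $O(1)$. The measure $\sigma-\sigma'$ is carried by $J$, has total mass zero, and has total variation $O(n^{3/4})$. It follows that

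$$G-G'+\int_JV\,d(\sigma-\sigma')\ge\frac12\int^J(\sigma-\sigma_1)(I)^2\,dI-C\epsilon.\tag{12}$$

(iii) *New weights.* Let $y_k^-$ be the logarithm of the part of the sum (1) with $i\le p$. Let $y_k^+$ be the logarithm of the part with $i>q$, including the term in $a_*$. The increments of $y^-$ are at most $s_p$, and those of $y^+$ are at least $s_{q+1}$.

For $p<i\le q$ choose lines $\lambda_i'$ of slope $s_i'$, such that consecutive lines $\lambda_i'$ and $\lambda'_{i+1}$ cross at $2i$. Let Λ be their maximum, and fix its level by $\Lambda(2p-1)=y^-_{2p-1}$. Add $\zeta=\Lambda(2q)-y^+_{2q}$ to the $a_i$ with $i>q$ and to $a_*$. This defines a separated $(p,q)$-modification $\omega'$, whose quantities we mark with primes.

Comparison of slopes gives

$$\begin{aligned}y_k^-&\le\Lambda(k)\quad(k\ge2p-1),&\qquad \Lambda(k)&\le y_k^--(2p-1-k)\delta\quad(k\le2p-1),\\ y_k^++\zeta&\le\Lambda(k)\quad(k\le2q),&\qquad \Lambda(k)&\le y_k^++\zeta-(k-2q)\delta\quad(k\ge2q).\end{aligned}$$

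Consequently,

$$\begin{aligned}0&\le y'_k-y_k^-\le\log\big(1+ne^{-(2p-1-k)\delta}\big),&&k\le2p-1,\\0&\le y_k'-\Lambda(k)\le\log n,&&2p-1\le k\le2q,\\0&\le y_k'-y_k^+-\zeta\le\log\big(1+ne^{-(k-2q)\delta}\big),&&k\ge2q.\end{aligned}\tag{13}$$

Since $y_k\ge y_k^\pm$, the first and third upper bounds in (13) also bound $d_k'-d_k$. Their sum over $k$ is $O(\delta^{-1}\log^2n)$. For $2p\le k\le2q-1$, the second line gives $d_k'\le\log n$. With $D_J=\sum_{k=2p}^{2q-1}d_k$, we obtain

$$D-D'\ge D_J-C\epsilon.\tag{14}$$

We next compare the terms in $W$. For $2p\le k\le2q$, (13) gives $\ell'_k=\Lambda(k)-\Lambda(k-1)+O(\log n)$. All old and new nodes in $J$ are $O(R)$. Using Lemma 2(a) for the old estimate, we find

$$\sum_{k=2p}^{2q}\big[W(\ell_k)-W(\ell'_k)\big]\ge\int_JV\,d(\sigma-\sigma')-\tfrac12D_J-C\epsilon.\tag{15}$$

For $k<2p$ we have $\ell'_k\le\ell'_{2p}\le-R/2$, so that $W(\ell'_k)=-\alpha\ell_k'+O(e^{-R/2})$. The sums telescope, and (13) gives

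$$\sum_{k<2p}W(\ell'_k)\le\alpha(y_0^--y^-_{2p-1})+C\log n.$$

On the other hand, $y_{2p-1}=\lambda_p(2p-1)+d_{2p-1}\le y^-_{2p-1}+d_{2p-1}$. Therefore

$$\sum_{k<2p}W(\ell_k)\ge\alpha(y_0-y_{2p-1})\ge\alpha(y_0^--y^-_{2p-1})-\alpha d_{2p-1}.$$

For $k>2q$ we have $\ell'_k\ge\ell'_{2q}\ge R/2$, and in the same way

$$\sum_{k>2q}W(\ell_k')\le\beta(y_n^+-y_{2q}^+)+C\log n,\qquad\sum_{k>2q}W(\ell_k)\ge\beta(y_n^+-y_{2q}^+)-\beta d_{2q}.$$

By (11), these two outer ranges contribute at least $-C\epsilon$ to $U(\omega)-U(\omega')$. Adding (12), (14) and (15), and comparing with (9), we conclude that

$$\int^J(\sigma-\sigma_1)(I)^2\,dI+D_J\le C\epsilon.\tag{16}$$

(iv) *The slope.* Put $\eta=n^{-1/12}\log n$. On $|x|\le2\log n$ the density of $\sigma_1$ is $b+O(n^{3/8}\log n)$. Lemma 5 and (16) therefore give

$$S(x)=S(0)+bx+O(b\eta),\qquad|x|\le2\log n.$$

Take $L=\lceil n^{1/2}\eta\rceil$. Then $\eta L^2\ge n^{3/4}\log^3n\ge D_J$. For $|x|\le\log n$, (10) shows that all the indices occurring in Lemma 2(b) lie in $[2p,2q-1]$. Hence

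$$K(x)=S(0)+bx+O(b\eta),\qquad|x|\le\log n.\tag{17}$$

The function $F'$ is an even probability density, and $F'$ and $|F''|$ are at most $e^{-|x|}$. Thus (17) implies

$$\begin{aligned}\sum_jt(j)&=\int\big(n-K(x)\big)F'(x)\,dx=n-S(0)+O(b\eta),\\ \sum_jt(j)\big(1-t(j)\big)&=-\int\big(K(x)-S(0)\big)F''(x)\,dx=O(b).\end{aligned}\tag{18}$$

(v) *The location.* By (1), the set of vectors $\ell$ arising from Ω is invariant under addition of a constant to all coordinates. On this set the density of $\ell$ is proportional to $\exp\{-\sum W(\ell_k)\}$. Integration by parts along the lines of invariance gives

$$E\Big(\sum_kW'(\ell_k)\Big)^2=E\sum_kW''(\ell_k).$$

Here $W'=(\alpha+\beta)F-\alpha$ and $W''=(\alpha+\beta)F(1-F)$. Since (18) holds with probability $1-O(1/n)$, the right-hand side is $O(n^{1/2})$. By Chebyshev's inequality,

$$\Big|\sum_jt(j)-(1-\mu)n\Big|\le n^{1/3}$$

with probability tending to one. By (18), we may then replace $S(0)$ by $\mu n$ in (17).

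Since $\ell$ is nondecreasing, it follows that $\ell_k=(k-\mu n)/b+O(\eta)$ whenever $|k-\mu n|\le\frac12b\log n$. Outside this range, monotonicity puts $F(\ell_k)$ and $F((k-\mu n)/b)$ within $O(n^{-1/2})$ of the same endpoint of $[0,1]$. Finally, replacing $k$ by $j=k-1$ and $n$ by $N$ changes the approximating function by $O(n^{-1/2})$. Q.E.D.

COROLLARY. *There are sets $\mathcal A_N'\subset\mathcal A_N$, with $\operatorname{vol}\mathcal A_N'/\operatorname{vol}\mathcal A_N\to1$, such that every sequence $t_N\in\mathcal A'_N$ has the following properties.*

(a) *For $\theta\ne\frac12$, its risk tends to $\min(\theta,1-\theta)^2$.*

(b) *For $\theta=\frac12$, the log odds of $t_N(X)$ are asymptotically normal with mean 0 and variance $\pi^2/12$.*

(c) *Its maximum risk tends to $\frac14$.*

PROOF. Let $\mathcal A_N'$ consist of the admissible estimates in the open cube which satisfy the inequality of Theorem 3 with $\alpha=\beta=1$. By Chebyshev's inequality, $t_N(X)\to0$ in probability uniformly for $\theta\le\frac12-N^{-1/4}$, and $t_N(X)\to1$ uniformly for $\theta\ge\frac12+N^{-1/4}$. For the remaining θ the loss is at most $(\frac12+N^{-1/4})^2$. This proves (a) and (c). The central limit theorem gives (b). Q.E.D.

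**6. Admissible estimates close to $X/N$.** These estimates occupy a volume of a different exponential order.

THEOREM 4. *If $\delta_N\to0$ and $N\delta_N\to\infty$, then*

$$\log\operatorname{vol}\{t\in\mathcal A_N:\max_j|t(j)-j/N|\le\delta_N\}=-\big(\log2-\tfrac12+o(1)\big)N^2.$$

PROOF. Let $\Pi_m$ be the set of mixtures $(P_0,\dots,P_m)$ of binomial $(m,\theta)$ distributions, with coordinates $P_1,\dots,P_m$. It is the image of $M_m$ under a triangular linear map with diagonal entries $\binom mk$. The volume of $M_m$ is $\prod_{k=1}^mB(k,k)$ by [7]. Hence (compare [15])

$$\operatorname{vol}\Pi_m=\prod_{k=1}^m\binom mkB(k,k)=\exp\{-(\log2-\tfrac12)m^2+O(m\log m)\}.\tag{19}$$

The log ratios of the corresponding vector in $\mathcal C_m$, and their Jacobian, are

$$\log\frac{P_k}{P_{k-1}}+\log\frac{k}{m-k+1}\quad(1\le k\le m),\qquad\text{and}\qquad\prod_{k=0}^mP_k^{-1}.\tag{20}$$

For the lower bound take $m=n$. Mix the uniform prior, with weight $1-n^{-2}$, with an arbitrary prior. The resulting points fill a fraction $n^{-2n}$ of $\Pi_n$, and they satisfy $P_k=(1+O(1/n))/(n+1)$. By (20), their Bayes estimates satisfy $t(j)=j/N+O(1/N)$ and $t(j)(1-t(j))\ge1/(Cn)$. The Jacobian of the map from $P$ to $t$ is thus at least $(Cn)^{-n}$, and (19) gives the lower bound.

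For the upper bound fix a small $\eta>0$, and put $k_0=\lceil\eta n\rceil$ and $m=n-2k_0$. If $u\in\mathcal C_n$, then $(u_{k_0},\dots,u_{n-k_0})\in\mathcal C_m$. Hence the $\ell_{k_0+k}$, $1\le k\le m$, have the form (20) for some point of $\Pi_m$. If $t$ is within $\delta_N$ of $X/N$, then uniformly in $k$,

$$\log\frac{P_k}{P_{k-1}}=\log\Big(1+\frac{k_0}{k}\Big)-\log\Big(1+\frac{k_0}{m-k+1}\Big)+o(1).$$

The absolute values of these numbers have sum at most

$$2\log\binom n{k_0}+o(n)=\big(2H(\eta)+o(1)\big)n,$$

where $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$. Since some $P_k$ is at least $1/(m+1)$, the Jacobian in (20) is at most $\exp\{(2H(\eta)+o(1))n^2\}$. Passing from log odds to $t$ decreases volume, and the other $2k_0$ coordinates of $t$ range in $[0,1]$. Apply (19) and let η tend to zero. Q.E.D.

**7. Examples and a conjecture.** Let $o_j=t(j)/(1-t(j))$. For $N=1$ and 2, the Hankel conditions for the interior of $\mathcal C_n$ say only that the $o_j$ increase. The volumes of $\mathcal A_1$ and $\mathcal A_2$ are therefore $\frac12$ and $\frac16$. For $N=3$ there is the further condition

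$$o_2(o_1-o_0)(o_3-o_2)>o_0(o_2-o_1)^2,$$

so that $\operatorname{vol}\mathcal A_3<\frac1{24}$. Theorem 1 shows that for large $N$ the conditions beyond monotonicity account for the whole leading term: the proportion of increasing estimates which are admissible is again $\exp\{-2\pi(N/3)^{3/2}+O(N\log N)\}$.

We do not claim that the error terms above are best possible. A formal comparison with the trigonometric moment space suggests that

$$\log\operatorname{vol}\mathcal A_N=-2\pi(N/3)^{3/2}+\tfrac12N\log(4\pi e)+o(N).$$

We have not proved this refinement.
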